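# The Capacity of a Reward: Exact Limits of Policy Learning and the Speed–Accuracy Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning (RL) agents must often infer how to make many decisions from a single coarse reward. In the RL perceptron, the form of this reward controls both how soon learning starts and how accurate it becomes, but this was shown for one update rule. Here, we determine the limits that hold for all learning algorithms. To each environment, allowing noisy and non-Markovian rewards and action-dependent transitions, we associate a capacity $C(\epsilon)$, in bits per episode, defined by a problem with scalar observations. We prove that the minimax number of episodes needed to learn one of $2^d$ teacher policies to error $\epsilon$ is $(1+o(1))\,d/C(\epsilon)$. An actor–critic algorithm attains this rate for every policy class and input distribution, and below it every algorithm fails on a random class. For monotone pass/fail rewards and stationary policies, the formula turns the speed–accuracy trade-off into a sharp law: if an episode of $T$ decisions is eventually worth $\kappa$ labelled examples, the initial plateau is exponentially long in $\kappa^2/T$. A policy that keeps one running sum escapes this law. We establish both effects in the Gaussian perceptron as well.

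## I. Introduction

A supervised learner is told the right answer for every input. An RL agent may take many decisions and be told only whether the episode succeeded. It is often said that such an agent learns at most one bit per episode. This count does not say how much of the bit can be used, which rewards deliver it, or how the agent should act to collect it.

Patel, Lee, Sarao Mannelli, Goldt and Saxe [1] introduced a model in which these questions are precise. In their *RL perceptron*, a student takes $T$ binary decisions, and the reward depends on which of them agree with a teacher. They derived the learning dynamics of a Hebbian analogue of policy gradient. Sparse rewards produced long plateaus, while lenient rewards shortened the plateau at the expense of final accuracy. They found the same trade-off in video games. An analysis of one update rule, however, cannot tell whether such effects belong to the task or to the rule.

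Our **goal** is to find the best learning curve that any algorithm can guarantee for a given reward, and to use it to decide when speed and accuracy are really in conflict.

Our **approach** is to prove a coding theorem. We replace each observation by one number, the agent's confidence about the correct action, and maximise the information that an episode then provides. The least favourable distribution of confidences determines the sample complexity, including its leading constant.

### A. Main results

Theorem 1 (Sec. III A) gives the exact minimax learning curve, with a strong converse, for every identifiable environment in the model of Sec. II.

For monotone pass/fail rewards and stationary policies, we then determine the speed–accuracy frontier up to universal constants (Sec. III B). With memory inside the episode there is no trade-off: the majority reward has both the shortest possible plateau and the asymptotic accuracy of full supervision (Sec. III C).

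In Sec. III D we return to the Gaussian perceptron. We prove the trade-off there for all algorithms with stationary policies, and give a Hebbian rule that avoids it with optimal sample complexity.

### B. Further related work

**Sample complexity with outcome rewards.** Mousavi-Hosseini and Erdogdu [2] obtain minimax rates, up to logarithms, for linear autoregressive policies with all-or-nothing rewards. Chen et al. [3] treat outcome feedback with general function approximation. Hanneke et al. [4] characterise bandit classification by a combinatorial dimension, and Li et al. [5] study policy learning under arbitrary dynamics. These works permit dynamics or action sets that we do not, but they give orders of growth. Learning from label proportions [6] uses aggregate feedback that the learner cannot influence. We know of no earlier exact sample complexity for general rewards.

**Information in sequential learning.** Choosing experiments by their information content goes back to Chernoff [7], and underlies information-directed sampling [8] and the decision–estimation coefficient [9]. Haussler, Kearns and Schapire [10] related supervised errors to information gain. Our actor update adapts the boosting argument of Trevisan, Tulsiani and Vadhan [11], whose connection to entropy was developed by Vadhan and Zheng [12]. Our converse uses Bessel's inequality in the manner of statistical query bounds [13].

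**Dynamics of learning.** Vastola and Rajan [14] recently solved another model of policy gradient with sparse rewards. Like [1], they follow a prescribed learning rule.

## II. Setup and learning algorithm

An episode has $T$ steps. At step $t$ the agent is in a state $s_t$ from a finite set. It sees a fresh observation $x_t\sim P_{s_t}$ and chooses $a_t\in\{\pm1\}$. We regard the state as part of the observation, so the observation space $\mathcal X$ is a disjoint union of sets $\mathcal X_s$.

A teacher $h^*:\mathcal X\to\{\pm1\}$ specifies the correct action $y_t=h^*(x_t)$, and $c_t=a_ty_t$ records whether the agent was right. The environment then emits a signal $r_t$ from a finite alphabet, with probability $\Phi_t(r_t\mid c_{\le t},r_{<t})$. The state $s_t=s_t(r)$ is a fixed function of $r_{<t}$, so the signals carry both rewards and transitions.

Let $\mathcal R$ be the product of the signal alphabets, and put $\Phi(r|c)=\prod_t\Phi_t$. We extend $\Phi(r|\cdot)$ multilinearly to $[-1,1]^T$. Products such as $ay$ are coordinatewise, $\log$ has base two, and $H_2$ is the binary entropy. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

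The agent knows $\Phi$, but neither $h^*$ nor the $P_s$. Fix positive weights $\beta_s$ summing to one, and write $P=\sum_s\beta_sP_s$ and $\langle f,g\rangle=\mathbb E_P[fg]$. After $N$ episodes the agent outputs $\hat h$, whose generalisation error is $\epsilon_g(\hat h)=P(\hat h\ne h^*)$.

Between episodes the agent may perform any computation. Within an episode it follows a policy, and we distinguish two types.

- A **reactive** (stationary) policy draws each $a_t$ independently from the same kernel $\pi(\cdot|x_t)$. The perceptron policies of [1] are reactive.
- A **causal** policy may use everything seen so far in the episode, together with private randomness.

Let $\pi(a|X,r)$ be the probability that the policy plays $a$ when fed $X=(x_1,\dots,x_T)$ and $r$. With $P_r=\bigotimes_tP_{s_t(r)}$, an episode has law

$$P_r(dX)\,\pi(a|X,r)\,\Phi\big(r\,|\,a\,h^*(X)\big).\tag{1}$$

We assume that the environment is **identifiable**: for every state $s$ there are $r\in\mathcal R$ and a set $S$ of odd size such that $s_t(r)=s$ for all $t\in S$, and

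$$\sum_{c}\Phi(r|c)\prod_{t\in S}c_t\neq0.\tag{2}$$

With one state, this says that $\Phi(r|c)\ne\Phi(r|-c)$ for some $r$ and $c$. It is then necessary for distinguishing $h^*$ from $-h^*$.

### A. Connection to the RL perceptron

The model of [1] has one state, $x_t\sim\mathcal N(0,I_D)$ and $h^*(x)=\operatorname{sgn}(\mathbf w^*\cdot x)$. Its vanilla, penalty, subtask and dense protocols are particular choices of $\Phi$.

We call $\Phi$ a *pass/fail reward* if there is one state and the only signal is a final bit determined by $c$. It is *monotone* if it is not constant and correcting a mistake never turns a pass into a failure. Monotone rewards are identifiable. A *threshold reward* passes when at least $n$ decisions are correct, where $1\le n\le T$. For odd $T$, the *majority reward* has $n=(T+1)/2$.

### B. Connection to actor–critic methods

Our algorithm maintains an *actor* $m:\mathcal X\to[-1,1]$, which is a soft guess of the teacher, and a *critic*, which predicts signals by a Bayesian mixture over teachers. The agent plays the policy that would be most informative if the correct actions were independent with means $m(x_t)$. Either the critic then gains information at the predicted rate, or its log-loss reveals a direction in which to improve the actor. The second case can occur only a bounded number of times. Appendix B specifies the algorithm.

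## III. Theoretical results

### A. A scalar problem determines the optimal learning curve exactly

Let $\nu=(\nu_s)$ be a family of laws on $[-1,1]$. In the *scalar problem*, the agent observes $s_t$ and $u_t\sim\nu_{s_t}$, and $y_t$ is a fresh random sign with mean $u_t$. Signals follow $\Phi$ as before. Define

$$I(\pi,\nu)=\mathbb E\log\frac{\Phi(r|ay)}{\Phi(r|au)},\qquad K(\nu)=\sup_\pi I(\pi,\nu),\qquad \delta(\nu)=\sum_s\beta_s\,\mathbb E_{\nu_s}\frac{1-|u|}{2}.$$

Here $I$ is the information that the signals give about the correct actions, and $\delta$ is the error of the best guess. The **capacity** is

$$C(\epsilon)=\inf_{\nu:\ \delta(\nu)\ge\epsilon}\ \sup_\pi\ I(\pi,\nu),\qquad 0\le\epsilon\le\tfrac12.\tag{3}$$

We set $C(\epsilon)=C(1/2)$ for $\epsilon>1/2$. Each type of policy has its own capacity, written $C_{\rm re}$ or $C_{\rm ca}$ when needed. Both are continuous, nondecreasing, and positive for $\epsilon>0$ (Appendix A).

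**Theorem 1.** *Fix an identifiable environment and a type of policy.*

*(i) There are numbers $\zeta_N\to0$, depending only on $\Phi$ and $\beta$, with the following property. For every prior $\mu$ on a countable class of teachers there is an $N$-episode agent such that, for all $(P_s)$ and all $h^*$ in the class, with probability at least $1-\zeta_N$,*

$$C\big(\epsilon_g(\hat h)\big)\le\frac1N\log\frac1{\mu(h^*)}+\zeta_N.$$

*(ii) Let $0<\epsilon<1/2$ and $\alpha<1/C(\epsilon)$. For each integer $d$ there are distributions $(P_s)$ and a class of $2^d$ teachers such that, for a uniformly random teacher, every agent using at most $\alpha d$ episodes has $\epsilon_g(\hat h)\le\epsilon$ with probability at most $e^{-\Omega(d)}$. This holds even if the agent knows $(P_s)$.*

Let $N^*(d,\epsilon)$ be the least number of episodes that suffices, at a fixed confidence level in $(0,1)$, for every class of $2^d$ teachers and all $(P_s)$. Taking $\mu$ uniform gives

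$$\lim_{d\to\infty}\frac{N^*(d,\epsilon)}{d}=\frac1{C(\epsilon)}.\tag{4}$$

In the time variable $\alpha=N/d$, the optimal learning curve is therefore $\alpha\,C(\epsilon)=1$. We note three consequences.

**Full supervision:** With one state and $r_t=c_t$, we have $K(\nu)=T\,\mathbb E H_2(p)$, where $p=(1-|u|)/2$. Since $H_2(p)\ge2p$ on $[0,1/2]$, with equality at the endpoints, $C(\epsilon)=2T\epsilon$.

**Markovian transitions:** If $\Phi_t$ depends on the past only through $(s_t,c_t)$, the logarithm in $I$ is a sum over steps. Then $K_{\rm ca}(\nu)$ is the value of a Markov decision process whose reward is the information gained at each step.

**Penalties:** Relabelling the signals leaves $C$ unchanged. The penalty that creates the hybrid-hard phase of [1] therefore has no effect on the optimal learning curve.

### B. Speed–accuracy trade-off

Two numbers summarise the curve. The first is the length of the plateau, $\alpha_0=1/C(1/2)$. For $\alpha<\alpha_0$ no algorithm can guarantee a fixed advantage over guessing, and for $\alpha>\alpha_0$ ours does. For a pass/fail reward that random play passes with probability $p_0$, both types of policy have

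$$\alpha_0=1/H_2(p_0).$$

The second is $\kappa=\lim_{\epsilon\to0}C(\epsilon)/(2\epsilon)$. Late in learning, the optimal error is asymptotic to $1/(2\kappa\alpha)$. Full supervision has $\kappa=T$, so $\kappa$ is the number of labelled examples that an episode is eventually worth.

Call a step *pivotal* if changing its correctness changes the reward. Let $\operatorname{Inf}_q$ be the expected number of pivotal steps when mistakes are independent with probability $q$. This is the total influence of the reward [15].

**Theorem 2.** *Every monotone pass/fail reward satisfies*

$$\kappa_{\rm re}=\max_{0\le q\le1}\operatorname{Inf}_q\ \le\ 4\sqrt{T\ln(2\alpha_0)}.\tag{5}$$

*Conversely, for every integer $1\le T_0\le T/2$ there is a monotone pass/fail reward with $\alpha_0\le2^{T_0+1}$ and $\kappa_{\rm re}\gtrsim\sqrt{TT_0}$.*

Thus $\alpha_0\ge\frac12\exp(\kappa_{\rm re}^2/16T)$, whatever the reward and the learning algorithm. A reactive agent can come within a constant factor of supervised accuracy only after a plateau exponential in $T$.

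For threshold rewards, $\operatorname{Inf}_q=T\Pr[\mathrm{Bin}(T-1,q)=T-n]$. Hence $\kappa_{\rm re}\asymp T/\sqrt{T-n+1}$ for $n>T/2$: the final error grows as the square root of the number of lives. Giving extra lives is a poor way to trade accuracy for speed. With $T/4$ lives the plateau is still exponential, yet $\kappa_{\rm re}$ is only of order $\sqrt T$. The rewards that attain the frontier combine a threshold with a short subtask of length $T_0$.

### C. Memory removes the trade-off

**Theorem 3.** *Every pass/fail reward has $C_{\rm ca}(\epsilon)\le\min\{1,2T\epsilon\}$. Every threshold reward has $\kappa_{\rm ca}=T$. The majority reward has $\alpha_0=1$ and, for all odd $T$ and $0<\epsilon\le1/2$,*

$$C_{\rm ca}(\epsilon)\ge\tfrac1{20}\min\{1,2T\epsilon\},\qquad C_{\rm ca}(\epsilon)\ge1-O\big(1/(T\epsilon)\big).$$

One fixed reward is therefore exactly optimal at both ends of the learning curve, and within a universal factor of optimal in between. The agent makes deliberate mistakes where it is confident, so that the outcome is decided by the steps where it is not. A reactive policy can also err deliberately, but it cannot count its mistakes.

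### D. The Gaussian perceptron

The lower bound in Theorem 1 uses a random class. Both phenomena also occur in the original model, and there the remedy is computationally efficient.

Given a unit vector $\mathbf w$ and a scale $b$, let $\lambda_t=\mathbf w\cdot x_t$ and play $a_t=(-1)^{t+1}\operatorname{sgn}\lambda_t$. With $R=\pm1$ the majority reward, form

$$\mathbf g=R\sum_{t=1}^Ta_t\,\mathbb 1\{|\lambda_t|\le b\}\,(x_t-\lambda_t\mathbf w).\tag{6}$$

Average $\mathbf g$ over a batch, rotate $\mathbf w$ towards the average by the angle $b/4$, and replace $b$ by $4b/5$. This is a reward-weighted Hebbian update with every second action reversed. The shrinking band is borrowed from margin-based active learning [16].

**Theorem 4.** *Let $\mathbf w^*$ be uniform on the unit sphere of $\mathbb R^D$, with $D$ at least a universal constant, and let $\epsilon\le1/30$. Lower bounds refer to success with probability $1/2$.*

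*(i) Fix a monotone pass/fail reward. Every reactive agent needs $\gtrsim\alpha_0D/T^2$ episodes to reach error $1/4$, if $D\ge T^2$. It needs $\gtrsim D/(\kappa_{\rm re}\epsilon)$ episodes to reach error $\epsilon$, if $\epsilon$ is small enough in terms of $T$.*

*(ii) With the majority reward, rule (6), initialised by random play, reaches error $\epsilon$ with probability $1-O(D^{-1}\log(1/\epsilon))$ in*

$$O\Big(D\log\frac1\epsilon+\frac D{T\epsilon}\Big)$$

*episodes, using $O(TD)$ operations per episode. No agent with any pass/fail reward improves this order.*

By (i) and (5), if a reward lets some reactive agent reach error $1/4$ in $D\operatorname{poly}(T)$ episodes, then every reactive agent needs $\Omega(D/(\epsilon\sqrt{T\log T}))$ episodes for small $\epsilon$. Reversing alternate actions saves a factor of order $\sqrt{T/\log T}$.

## IV. Concluding perspectives

The capacity gives an exact operational meaning to the number of bits that a reward supplies per episode. It shows that the speed–accuracy trade-off binds every algorithm with a stationary policy, and that it disappears when exploration is coordinated within the episode.

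Theorem 1 has limits. It holds for fixed $T$ and $\Phi$ as the class grows, and its critic need not be efficient. A structured class can be easier than the minimax rate. We assumed that $\Phi$ is known and that observations are independent given a finite state. We also counted episodes, and did not charge for reward lost during training. Including that cost, and allowing observations to depend directly on earlier observations, are natural next steps.

## Appendix A: Properties of the capacity

Throughout, $\omega(b)$ denotes a quantity that depends only on $b,\Phi,\beta$ and tends to zero with $b$. It may change from line to line.

Let $\varphi(z)=z\log z$. For $v\in[-1,1]^T$, let $c$ have independent signs with means $v_t$, and put

$$\iota_r(v)=\mathbb E\,\varphi(\Phi(r|c))-\varphi(\Phi(r|v)).$$

This function is continuous, and nonnegative by Jensen's inequality. With $\nu_r=\bigotimes_t\nu_{s_t(r)}$,

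$$I(\pi,\nu)=\sum_r\mathbb E_{\nu_r}\sum_a\pi(a|u,r)\,\iota_r(au).$$

**Simulation:** Suppose that each $P_s$ is coupled to $\nu_s$. Let $\mathbb E_r$ average over independent pairs $(x_t,u_t)$ drawn from the couplings for $s_t(r)$. Every policy $\pi$ acting on $x$ satisfies

$$\sum_r\mathbb E_r\sum_a\pi(a|X,r)\,\iota_r(au)\le K(\nu).\tag{A1}$$

Indeed, a scalar policy can draw $x_t$ given $(s_t,u_t)$ and pass it to $\pi$. This preserves the type of the policy.

**Continuity:** Suppose that $\nu_s$ and $\nu'_s$ can be coupled with $\mathbb E|u-u'|\le b$ for every $s$. Then (A1) and uniform continuity of $\iota_r$ give

$$|K(\nu)-K(\nu')|\le\omega(b).\tag{A2}$$

If $\delta(\nu)<\epsilon'\le1/2$, multiplying $u$ by a constant raises $\delta$ to $\epsilon'$, with $\sum_s\beta_s\mathbb E|u-u'|=2(\epsilon'-\delta(\nu))$. So $C$, which is nondecreasing by definition, is uniformly continuous.

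**Positivity:** By (A2) and weak compactness, the infimum in (3) is attained. Suppose that $K(\nu)=0$ and $\delta(\nu)>0$. Some $\nu_s$ then gives positive mass to $|u|<1$. Take $r$ and $S$ from (2) for this state, and fix $t\in S$.

Uniformly random actions show that $\iota_r(au)=0$ for all $a$ and almost all $u$, hence for some $u$ with $|u_t|<1$. By strict convexity, $\Phi(r|\cdot)$ is constant on the support of the product law with mean $au$. Varying $a$ shows that $\Phi(r|c)$ does not depend on $c_t$, which contradicts (2).

## Appendix B: Proof of Theorem 1(i)

Fix $0<\eta<1/2$ and put

$$\Phi^\eta=(1-\eta)\Phi+\frac\eta{|\mathcal R|},\qquad L=\log\frac{|\mathcal R|}\eta,\qquad \xi=\frac{\eta\min_s\beta_s}{5LT|\mathcal R|}.$$

All estimates below are uniform in $\mu$, $h^*$ and $(P_s)$.

**Random play:** Under uniformly random actions, $(X,c,r)$ has law $P_r(dX)\,2^{-T}\Phi(r|c)$. Each state is therefore visited with a positive probability depending only on $\Phi$, and the observations are independent given the signals. For $r,S,s$ as in (2), and $|f|\le1$,

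$$\mathbb E\Big[\mathbb 1\{\text{signals}=r\}\prod_{t\in S}a_tf(x_t)\Big]=\Big(2^{-T}\sum_c\Phi(r|c)\prod_{t\in S}c_t\Big)\big(\mathbb E_{P_s}fh^*\big)^{|S|}.$$

Since $|S|$ is odd, this relation has a uniformly continuous inverse.

Call $\ell=\lfloor\sqrt N\rfloor$ random episodes a *survey*. A survey supplies $\Omega(\ell)$ independent draws from each $P_s$. It also estimates $\mathbb E_Pf$ and $\langle f,h^*\rangle$ to any fixed accuracy, simultaneously for any $N$ functions $|f|\le1$ chosen beforehand. By Hoeffding's inequality, it fails with probability at most $O(N)e^{-\Omega(\ell)}$.

**The algorithm:** Start from $m=0$. Run $n_0=\lfloor N^{1/4}\rfloor$ rounds, each with three surveys and $B=\lfloor N/n_0\rfloor-3\ell$ main episodes. Before main episode $n$, the critic is

$$Q_n(r|X,a)=\sum_h\mu_n(h)\,\Phi^\eta(r|a\,h(X)),$$

where $\mu_n(h)$ is proportional to $\mu(h)$ times the product of $\Phi^\eta(r|a\,h(X))$ over all earlier main episodes. Let $\nu^m_s$ be the law of $m(x)$ under $P_s$. A round has four steps.

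1. Round $m$ to a function $\bar m$ with values on a grid of mesh $\eta$. Use a survey to estimate the law of $\bar m$ under each $P_s$, within total variation $\eta$. Choose a scalar policy $\pi$ within $\eta$ of optimal for the estimated laws.

2. Play $B$ main episodes with $\pi$, feeding it $\bar m(x_t)$. For $y\in\{\pm1\}^T$ define
$$F_r(X,y)=\frac1B\sum_{n\text{ in the round}}\ \sum_a\pi(a|\bar m(X),r)\,\Phi(r|ay)\log\frac{\Phi^\eta(r|ay)}{Q_n(r|X,a)}.$$
Extend $F_r$ multilinearly in $y$. We have $|F_r|\le L$.

3. Use a survey to obtain, for each $r$, $n_0$ independent sequences $X\sim P_r$. For each such $X$, each $t$ and each $y\in\{\pm1\}^T$, form the *test*
$$f_{r,t,X,y}(x)=\frac{\mathbb 1\{x\in\mathcal X_{s_t(r)}\}}{2L}\Big[F_r(X^{t\leftarrow x},y^{t\leftarrow+1})-F_r(X^{t\leftarrow x},y^{t\leftarrow-1})\Big].$$
The superscripts indicate replacement of coordinate $t$. Add the test $\operatorname{sgn}m$, with $\operatorname{sgn}0=1$.

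4. Use a survey to estimate $\langle f,h^*\rangle$ and $\langle f,m\rangle$ within $\xi/2$ for all tests. If the estimate of $\langle f,h^*-m\rangle$ is at least $2\xi$ for some test or negated test $f$, replace $m$ by $m+\xi f$, clipped to $[-1,1]$. Otherwise call the round *quiet*.

Among the $n_0$ tests $\operatorname{sgn}m$, output the one with the largest estimated correlation with $h^*$. All policies used are of the required type. We work on the event, of probability $1-o(1)$, that all surveys succeed.

**Almost all rounds are quiet:** An update has $\langle f,h^*-m\rangle\ge\xi$ and $|f|\le1$. It therefore reduces $\|h^*-m\|^2$ by at least $\xi^2$, and clipping can only reduce it further. There are at most $\xi^{-2}$ updates.

**The actor predicts a large gain:** Within a round, define $G(g)=\sum_r\mathbb E_{P_r}F_r(X,g(X))$ for $g:\mathcal X\to[-1,1]$. Then $G(m)$ is the average over $n$ of $\mathbb E\log[\Phi^\eta(r|ay)/Q_n]$, in an episode where each $y_t$ is drawn afresh with mean $m(x_t)$. Each such term is at least

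$$\log(1-\eta)+\mathbb E\log\frac{\Phi(r|ay)}{\Phi(r|a\,m(X))}+\mathbb E\log\frac{\Phi(r|a\,m(X))}{Q_n(r|X,a)}.$$

Replacing the last factor of (1) by $Q_n$ gives a probability law, namely a mixture of episode laws. The last expectation is thus a relative entropy and is nonnegative. The middle term is at least $K(\nu^m)-\omega(\eta)$, by step 1, (A2) and continuity of $\iota_r$. Hence

$$G(m)\ge K(\nu^m)-\omega(\eta).\tag{B1}$$

**In a quiet round the prediction is correct:** Put

$$\psi_{r,t}(X)=\max_y|\langle f_{r,t,X,y},h^*-m\rangle|\le2.$$

In $G$, replace $m(x_t)$ by $h^*(x_t)$ one coordinate at a time. By multilinearity, each derivative in $y_t$ is a convex combination of the derivatives at vertices $y$. Its weights depend only on the observations other than $x_t$. Integrating over $x_t$ first gives

$$|G(h^*)-G(m)|\le\frac L{\min_s\beta_s}\sum_{r,t}\mathbb E_{P_r}\psi_{r,t}.\tag{B2}$$

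If $P_r(\psi_{r,t}>3\xi)\ge\xi$, step 3 samples such an $X$ except with probability $(1-\xi)^{n_0}$. We exclude these exceptions for all rounds, $r$ and $t$, at total cost $o(1)$.

In a quiet round every test has $|\langle f,h^*-m\rangle|\le3\xi$. Therefore $\mathbb E\psi_{r,t}\le5\xi$, and (B2) is at most $\eta$. The test $\operatorname{sgn}m$ and the choice of $\hat h$ also give

$$\delta(\nu^m)=\frac{1-\langle\operatorname{sgn}m,m\rangle}2\ge\epsilon_g(\operatorname{sgn}m)-\frac{3\xi}2\ge\epsilon_g(\hat h)-2\xi.$$

By (B1) and continuity of $C$, every quiet round satisfies

$$G(h^*)\ge C(\epsilon_g(\hat h))-\omega(\eta).\tag{B3}$$

**The total gain is bounded:** In main episode $n$, let $Z_n=\log[\Phi^\eta(r|a\,h^*(X))/Q_n(r|X,a)]$. Bayes' rule gives $Z_n=\log[\mu_{n+1}(h^*)/\mu_n(h^*)]$, so $\sum_nZ_n\le\log(1/\mu(h^*))$. Also $|Z_n|\le L$, and the conditional expectations of the $Z_n$ sum to $B\,G(h^*)$ over a round. By Azuma's inequality, with probability $1-o(1)$,

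$$B\sum_{\rm rounds}G(h^*)\le\log\frac1{\mu(h^*)}+N^{2/3}.$$

Use (B3) in quiet rounds and $G(h^*)\ge-L$ in the others. Since $n_0B=(1-o(1))N$,

$$C(\epsilon_g(\hat h))\le\frac1N\log\frac1{\mu(h^*)}+\omega(\eta)+o(1).$$

Letting $\eta$ tend to zero sufficiently slowly with $N$ completes the proof. ∎

## Appendix C: Proof of Theorem 1(ii)

**The class:** Take a minimiser in (3) and multiply $u$ by $1-b$, for small $b>0$. By (A2), we obtain $\nu$ and $\gamma>0$ such that

$$|u|\le1-b,\qquad\delta(\nu)>\epsilon,\qquad\alpha(K(\nu)+\gamma)\le1-2\gamma.$$

Let $M=2^d$. An observation in state $s$ is $x=(s,u,z_1,\dots,z_M)$, where $u\sim\nu_s$ and the $z_i$ are conditionally independent signs with mean $u$. The teachers are $h_i(x)=z_i$. Below, $O(1)$ denotes constants independent of $d$ and of the agent.

**Change of measure:** Let $\mathbb P_i$ be the law of the run, including the agent's coins, with teacher $h_i$. Let $\mathbb P_0$ be its law when each $y_t$ is instead drawn afresh with mean $u_t$. The likelihood ratio $\Lambda_n^i$ of the first $n$ episodes is a product of factors $\Phi(r|a\,h_i(X))/\Phi(r|au)$. Under $\mathbb P_i$, each factor lies between the smallest positive value of $\Phi$ on $\{\pm1\}^T$ and $(2/b)^T$.

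Let $\tau_i$ be the first $n$ with $\Lambda^i_n>2^{(1-\gamma)d}$. If a set $\mathcal B$ of at most $k$ indices is determined by the first $n$ episodes and the coins, then

$$\frac1M\sum_i\mathbb P_i(i\in\mathcal B,\ \tau_i>n)\le2^{-\gamma d}\,\mathbb E_0|\mathcal B|\le k\,2^{-\gamma d}.\tag{C1}$$

**A policy can favour only a few teachers:** If the next policy is $\pi$, the conditional mean increment of $\log\Lambda^i$ under $\mathbb P_i$ is

$$\Delta_i=\sum_{r,a}\mathbb E_{P_r}\big[\pi(a|X,r)\,g_{r,a}(u,h_i(X))\big],\qquad g_{r,a}(u,y)=\Phi(r|ay)\log\frac{\Phi(r|ay)}{\Phi(r|au)}.$$

Given $u$, the bounded variables $g_{r,a}(u,h_i(X))$ are independent over $i$, with mean $\iota_r(au)$. After subtracting this mean they are orthogonal in $L^2(P_r)$. Bessel's inequality, applied for each $(r,a)$, gives

$$\sum_i(\Delta_i-\bar\Delta)^2=O(1),\qquad\bar\Delta=\sum_{r,a}\mathbb E_{P_r}\big[\pi(a|X,r)\,\iota_r(au)\big].$$

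By (A1), $\bar\Delta\le K(\nu)$. Thus only $O(1)$ indices have $\Delta_i>K(\nu)+\gamma$.

Apply (C1) to this set before each of the $N\le\alpha d$ episodes. Except with probability $O(d\,2^{-\gamma d})$, the true index has $\Delta_i\le K(\nu)+\gamma$ in all episodes up to $\min\{\tau_i,N\}$. By Azuma's inequality, the martingale part of $\log\Lambda^i$ stays below $\gamma d$ except with probability $e^{-\Omega(d)}$. On these events $\log\Lambda^i_{\min\{\tau_i,N\}}\le(1-\gamma)d$, so $\tau_i>N$.

**An output can fit only a few teachers:** The functions $h_i-u$ are orthogonal in $L^2(P)$ and have norm at most one. Since $\langle\hat h,u\rangle\le1-2\delta(\nu)$, error at most $\epsilon$ for teacher $h_i$ requires $\langle\hat h,h_i-u\rangle\ge2(\delta(\nu)-\epsilon)$. By Bessel's inequality, only $O(1)$ indices satisfy this. A final application of (C1) proves the claim. ∎

## Appendix D: Proofs of Theorems 2 and 3

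For a pass/fail reward, $I(\pi,\nu)=H(r|u,a)$. Write $\sigma_t=a_t\operatorname{sgn}u_t$ for the intended correctness, and $e_t=y_t\operatorname{sgn}u_t$, so that $c=\sigma e$. Given $(u,a)$, the $e_t$ are independent, and equal $-1$ with probability $p_t=(1-|u_t|)/2$. We have $\mathbb Ep_t=\delta(\nu)=:\delta$.

**The reactive capacity:** Let $\nu^\delta$ give mass $2\delta$ to $u=0$ and the rest to $u=1$. The information of a reactive policy for $\nu^\delta$ depends only on its mistake rate $q$ at $u=1$. It equals

$$k(\delta,q)=H(r\mid S,c_{S^c}).$$

Here $S$ contains each step independently with probability $2\delta$, $c$ is uniform on $S$, and mistakes outside $S$ have rate $q$.

For a general $\nu$, choose independent $\sigma_t$ with mistake rate $q$. Generate $e_t$ by placing $t$ in $S$ with probability $2p_t$, taking $e_t$ uniform on $S$ and $e_t=1$ elsewhere. Conditioning on $S$ reduces entropy, so $K_{\rm re}(\nu)\ge k(\delta,q)$. Therefore

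$$C_{\rm re}(\epsilon)=\min_{\epsilon\le\delta\le1/2}\ \max_q\ k(\delta,q).$$

Separating the cases $|S|=0$, $|S|=1$ and $|S|\ge2$ gives $k(\delta,q)=2\delta\operatorname{Inf}_q+O(T^2\delta^2)$, uniformly in $q$. Since $C_{\rm re}$ is positive away from zero, $\kappa_{\rm re}=\max_q\operatorname{Inf}_q$.

**The trade-off:** Let $J(q)$ be the probability of passing at mistake rate $q$. For a monotone reward, the Margulis–Russo formula [15] states that $\operatorname{Inf}_q=-J'(q)$. Also, $q(1-q)J'(q)$ is the covariance between passing and the number of mistakes. For $0<q\le1/2$, Cauchy–Schwarz gives

$$\operatorname{Inf}_q^2\le\frac{TJ(1-J)}{q(1-q)}\le\frac{2T}q\ln\frac1{J(q)}.$$

Following Bollobás and Thomason [17], superpose $j=\lfloor1/(2q)\rfloor\ge1/(4q)$ independent sets of mistakes. Their union has rate at most $1/2$, and it passes only if each set passes. Thus $p_0\le J(q)^j$, and $\operatorname{Inf}_q^2\le8T\ln(1/p_0)$.

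For $q\ge1/2$, exchanging right with wrong and pass with fail gives the same bound with $1-p_0$. The endpoints follow by continuity. Finally, $H_2(p)\le2\sqrt{p(1-p)}$ implies $\min\{p_0,1-p_0\}\ge(2\alpha_0)^{-2}$. This proves (5).

**Attaining the frontier:** Let $T_1=T-T_0$ and $q=1/(2T_0)$. Pass the agent if the first $T_0$ decisions are all correct, or if the last $T_1$ contain at most $\lfloor qT_1\rfloor$ mistakes. Random play passes with probability at least $2^{-T_0}$ and fails with probability at least $1/8$. Hence $\alpha_0\le2^{T_0+1}$.

The integer $\lfloor qT_1\rfloor$ is a mode of $\mathrm{Bin}(T_1-1,q)$, so by Chebyshev's inequality it has probability $\gtrsim(1+qT_1)^{-1/2}$. At rate $q$, the first $T_0$ steps contain a mistake with probability at least $1-e^{-1/2}$. Summing over the last $T_1$ steps gives

$$\operatorname{Inf}_q\gtrsim T_1/\sqrt{1+qT_1}\gtrsim\sqrt{TT_0}.$$

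This proves Theorem 2. ∎

**Threshold rewards with memory:** Under $\nu^\epsilon$ we have $H(r|u,a)\le\min\{1,\mathbb E|S|\}$, which gives the upper bound in Theorem 3.

For the lower bound on $\kappa_{\rm ca}$, call step $t$ *uncertain* if $p_t\ge\sqrt\delta$. Set $\sigma_t=-1$ on the first $T-n$ steps that are not uncertain, and $\sigma_t=1$ elsewhere. If exactly one step is uncertain, it is pivotal for $\sigma$. If none is, the last step is pivotal.

For a pivotal step $t$, conditioning on the other $e_{t'}$ shows that the entropy of $r$ given $u$ is at least $H_2(p_t)\prod_{t'\ne t}(1-p_{t'})$. Moreover, $\mathbb E[(1-p)\mathbb 1\{p<\sqrt\delta\}]\ge1-\delta-\sqrt\delta$. For small $\delta$ it follows that

$$K_{\rm ca}(\nu)\ge(1-\delta-\sqrt\delta)^{T-1}\Big(T\,\mathbb E\big[H_2(p);\,p\ge\sqrt\delta\big]+\mathbb E\big[H_2(p);\,p<\sqrt\delta\big]\Big).$$

Since $H_2(p)\ge\max\{2p,\,p\log(1/p)\}$, the bracket is at least $2T\delta$ once $\delta\le2^{-4T}$. Together with positivity of $C_{\rm ca}$, this gives $\kappa_{\rm ca}=T$.

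**The majority reward:** Here $p_0=1/2$, so $\alpha_0=1$. Choose $\sigma_t$ with sign opposite to the running sum $\sum_{t'<t}\sigma_{t'}|u_{t'}|$. This sum stays in $[-1,1]$. Given $u$, the number $Z$ of correct decisions therefore has mean in $[n-1,n]$ and variance $v=\sum_tp_t(1-p_t)$.

Put $Y=Z-\mathbb EZ$. Then $Y>0$ implies a pass and $Y<0$ implies a failure. Since $\mathbb EY^4\le3v^2+v$, the Cauchy–Schwarz and Hölder inequalities show that each event has probability at least

$$\frac{(\mathbb E|Y|)^2}{4v}\ge\frac{v^2}{4\,\mathbb EY^4}\ge\frac v{4(3v+1)}.$$

Now average over $u$. We have $V=\mathbb Ev\ge T\delta/2$ and $\operatorname{Var}v\le V/4$. By Cauchy–Schwarz,

$$K_{\rm ca}(\nu)\ge\frac12\,\mathbb E\frac v{3v+1}\ge\frac{V^2}{2\,\mathbb E[v(3v+1)]}\ge\frac{T\delta}{6T\delta+7}\ge\frac{\min\{1,2T\delta\}}{20}.$$

Finally, $v\ge V/2$ with probability at least $1-1/V$. By the Berry–Esseen theorem, the probability of passing given $u$ is $1/2+O(v^{-1/2})$. So $K_{\rm ca}(\nu)\ge1-O(1/V)$, which completes the proof of Theorem 3. ∎

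## Appendix E: Proof of Theorem 4

Two perceptrons at angle $\theta$ disagree with probability $\theta/\pi$.

**The plateau:** For $|g|\le1$, the function $A_g(\mathbf w)=\mathbb E[g(x)\operatorname{sgn}(\mathbf w\cdot x)]$ is odd and $1$-Lipschitz in the angle. By concentration on the sphere [18], the set where $|A_g|\ge z$ has normalised volume at most $2e^{-k_0Dz^2}$, for a universal $k_0>0$.

The posterior is uniform on the teachers consistent with the past. Write their volume as $e^{-U}$. While $U\le U_0:=k_0D/(32T^2)$,

$$\Pr(|A_g|\ge z\mid\text{past})\le2e^{-k_0Dz^2/2}\qquad\text{for }z\ge1/(4T).\tag{E1}$$

For $D\ge T^2$, integrating this bound gives $\mathbb E[e^{T|A_g|}\mid\text{past}]\lesssim1$.

Under a reactive policy with mean action $g$, the $c_t$ are independent given $\mathbf w^*$, with mean $A_g(\mathbf w^*)$. Every outcome is thus at most $e^{T|A_g|}$ times as likely as under random play. Applying this to the rarer outcome shows that the next reward has entropy $\lesssim H_2(p_0)$.

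The increments of $U$ are nonnegative, with conditional mean $(\ln2)\,H(r\mid\text{past},X,a)$. Stop when $U$ first exceeds $U_0$. Markov's inequality bounds the probability of doing so within $N$ episodes by $O(NT^2/(\alpha_0D))$. Otherwise, (E1) with $g=\hat h$ bounds the probability of error at most $1/4$ by $2e^{-k_0D/8}$. This proves the first bound in (i).

**Final accuracy:** Fix a unit vector $\mathbf v$ and let $\theta=9\pi\epsilon\le1$. A $1/2$-separated set of unit vectors orthogonal to $\mathbf v$ yields $2^{\Omega(D)}$ teachers at angle $\theta$ from $\mathbf v$, with pairwise disagreement above $2\epsilon$. The uniform prior is a mixture of rotations of the uniform prior on this set, so it suffices to treat the latter. By Fano's inequality, success requires

$$\sum_{\rm episodes}H(r\mid\text{past},X,a)\gtrsim D.\tag{E2}$$

Condition on the past, and put $\lambda_t=\mathbf v\cdot x_t$, $\sigma_t=a_t\operatorname{sgn}\lambda_t$ and $e_t=y_t\operatorname{sgn}\lambda_t$. For each of these teachers, $\Pr(e_t=-1|\lambda_t)$ is the Gaussian tail at $|\lambda_t|\cot\theta$. Integration gives $H(e_t|\lambda_t)\lesssim\theta$.

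For any agent, each term of (E2) is thus $\lesssim T\theta$, so $N\gtrsim D/(T\epsilon)$. This is the supervised bound of Long [19]. Fano's inequality for a packing of the whole sphere, with one bit per episode, gives $N\gtrsim D\log(1/\epsilon)$. These prove the lower bound in (ii).

Now let the policy be reactive. Let $W=e$ if at least two $e_t$ equal $-1$, and let $W$ be a blank symbol otherwise. At fixed $T$, $H(W)=o(\theta)$. The reward is determined by $\sigma$, $W$, and the $e_t$ at the steps pivotal for $\sigma$.

Whether $t$ is pivotal depends only on the other coordinates of $\sigma$, so it is independent of $(\lambda_t,e_t)$. The $\sigma_t$ are independent and identically distributed. Hence

$$H(r|X,a)\le H(W)+\sum_t\Pr(t\text{ pivotal})\,H(e_t|\lambda_t)\lesssim\kappa_{\rm re}\theta$$

for small $\theta$, since $\kappa_{\rm re}\ge\int_0^1|J'|=1$. With (E2), this proves the second bound in (i).

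**One stage of the Hebbian rule:** Suppose that the angle between $\mathbf w$ and $\mathbf w^*$ is $\theta\le b\le1/2$. Use a batch of $B=\lceil k_1D(1+1/(bT))\rceil$ episodes, with $k_1$ a large universal constant. We show that the new angle is at most $4b/5$, except with probability $O(1/D)$.

If $\theta\le b/2$, this holds for any direction of rotation. Otherwise, write $\mathbf w^*=\mathbf w\cos\theta+\mathbf e\sin\theta$ with $\mathbf e\perp\mathbf w$, and put $z_t=\mathbf e\cdot x_t$.

We have $R=R_t+c_t\mathbb 1\{t\text{ pivotal}\}$, where $R_t$ and the indicator depend only on the other steps. Since $\mathbb E[a_tz_t|\lambda_t]=0$ and $a_tc_t=y_t$,

$$\mathbb E\big[Ra_tz_t\mid\lambda_t\big]=\Pr(t\text{ pivotal})\sqrt{2/\pi}\;e^{-\lambda_t^2\cot^2\theta/2}\ge0.$$

Inside the band, $|\lambda_t|\cot\theta\le2$, and the band has probability between $b/2$ and $b$.

An odd step is pivotal exactly when the other odd steps and the even steps contain equally many disagreements between $\mathbf w$ and $\mathbf w^*$. These counts are independent $\mathrm{Bin}((T-1)/2,\theta/\pi)$ variables. By Chebyshev's inequality and Cauchy–Schwarz, they coincide with probability $\gtrsim(1+bT)^{-1/2}$. Therefore

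$$\Gamma:=\mathbb E[\mathbf g\cdot\mathbf e]\gtrsim\frac{bT}{\sqrt{1+bT}}.$$

Since $R^2=1$, we also have $\mathbb E(\mathbf g\cdot\mathbf e)^2\le bT$.

Let $\bar{\mathbf g}$ be the batch average, and $M$ the number of observations in the band. Given all $(\lambda_t,z_t)$, the part of $\bar{\mathbf g}$ orthogonal to $\mathbf w$ and $\mathbf e$ is centred Gaussian with covariance $(M/B^2)I_{D-2}$. Apply Chebyshev's inequality to $\bar{\mathbf g}\cdot\mathbf e$, to $M$, and to a $\chi^2_{D-2}$ variable. Except with probability $O(1/D)$,

$$\|\bar{\mathbf g}-\Gamma\mathbf e\|^2\le5DbT/B\le(\Gamma/20)^2.$$

The direction of $\bar{\mathbf g}$ is then within $1/10$ of $\mathbf e$. The new angle is at most $\theta-b/4+b/20\le4b/5$.

**Initialisation and total cost:** Under random play, $R\sum_ta_tx_t/\sqrt T$ has a component along $\mathbf w^*$ with second moment one and mean $\sqrt{2/(\pi T)}\,\mathbb E|\sum_tc_t|\gtrsim1$. Its orthogonal part is standard Gaussian. By the same estimates, its average over $O(D)$ episodes is within angle $1/2$ of $\mathbf w^*$, except with probability $O(1/D)$.

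Start from this direction with $b=1/2$, and stop when $b\le\pi\epsilon$. There are $O(\log(1/\epsilon))$ stages, whose batch sizes sum to $O(D\log(1/\epsilon)+D/(T\epsilon))$. A union bound over the stages completes the proof. ∎

## References

[1] N. Patel, S. Lee, S. Sarao Mannelli, S. Goldt and A. Saxe, The RL perceptron: generalisation dynamics of policy learning in high dimensions, arXiv:2306.10404.

[2] A. Mousavi-Hosseini and M. A. Erdogdu, Post-training with policy gradients: optimality and the base model barrier, arXiv:2603.06957.

[3] F. Chen, Z. Jia, A. Rakhlin and T. Xie, Outcome-based online reinforcement learning: algorithms and fundamental limits (2025).

[4] S. Hanneke, Q. Meng, S. Moran and A. Shaeiri, PAC learning with bandit feedback: sharp sample complexity in the realizable setting, arXiv:2605.25678.

[5] G. Li et al., When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity, arXiv:2612.24588.

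[6] R. Busa-Fekete et al., Nearly optimal sample complexity for learning with label proportions, arXiv:2505.05355.

[7] H. Chernoff, Sequential design of experiments, Ann. Math. Statist. 30 (1959).

[8] D. Russo and B. Van Roy, Learning to optimize via information-directed sampling, Oper. Res. 66 (2018).

[9] D. J. Foster, S. M. Kakade, J. Qian and A. Rakhlin, The statistical complexity of interactive decision making, arXiv:2112.13487.

[10] D. Haussler, M. Kearns and R. E. Schapire, Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension, Mach. Learn. 14 (1994).

[11] L. Trevisan, M. Tulsiani and S. Vadhan, Regularity, boosting, and efficiently simulating every high-entropy distribution, CCC (2009).

[12] S. Vadhan and C. J. Zheng, Characterizing pseudoentropy and simplifying pseudorandom generator constructions, STOC (2012).

[13] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich, Weakly learning DNF and characterizing statistical query learning using Fourier analysis, STOC (1994).

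[14] J. J. Vastola and K. Rajan, Spatial but not temporal reward sparsity drives slow policy learning, arXiv:2611.37882.

[15] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).

[16] M.-F. Balcan, A. Broder and T. Zhang, Margin based active learning, COLT (2007).

[17] B. Bollobás and A. Thomason, Threshold functions, Combinatorica 7 (1987).

[18] M. Ledoux, *The Concentration of Measure Phenomenon* (American Mathematical Society, 2001).

[19] P. M. Long, On the sample complexity of PAC learning half-spaces against the uniform distribution, IEEE Trans. Neural Netw. 6 (1995).
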